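# Dual Consensus ADMM with Randomized Penalty Rescaling Converges at a Data-Independent Linear Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $N$ agents on a connected undirected network who minimize a sum of closed convex functions subject to a conic coupling constraint in $\mathbf R^m$. Dual consensus ADMM converges whenever a primal-dual solution exists, but it can be arbitrarily slow. We modify it by restarting from randomly perturbed points and applying a rank-two update to its penalty matrix at each restart. If the local subproblems are solved exactly, the expected squared distance to a solution, measured in the current penalty metric, then decreases geometrically at a rate that depends only on $m$ and $N$. No smoothness, strong convexity, polyhedrality or error bound is needed. With a small Tikhonov term, the method reaches expected suboptimality and infeasibility $\varepsilon$ in $\mathrm{poly}(N)\,m\log(2m)\log(\Lambda/\varepsilon)$ communication rounds, where $\Lambda$ bounds the norms of the constraint data and of one primal-dual solution. For two agents, a variant needs $O(m\log(\Lambda/\varepsilon))$ steps in expectation. This is the order attained by the best cutting-plane methods.

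## 1 Introduction

The alternating direction method of multipliers (ADMM) lets each agent in a network solve a subproblem built from its own data and exchange only short vectors with its neighbors. It converges under very weak assumptions. Its speed, however, depends on the penalty parameter and on condition numbers that no agent knows, and that need not even be finite.

Practical solvers therefore adapt the penalty as they run. We ask whether adaptation can remove the problem data from the convergence rate altogether. We show that it can, for general convex problems, when the penalty is a matrix and the method is allowed random restarts.

### Problem description

Let $\mathcal G=(\mathcal N,\mathcal E)$ be a graph with $N\ge2$ nodes. We study the resource allocation problem of Banjac, Rey, Goulart and Lygeros [1]:

$$
\text{minimize}\quad\sum_{i\in\mathcal N}f_i(x_i)\qquad\text{subject to}\quad\sum_{i\in\mathcal N}(A_ix_i-b_i)\in\mathcal K .\tag{$\mathcal P$}
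$$

Agent $i$ knows $f_i:\mathbf R^{n_i}\to\mathbf R\cup\{+\infty\}$, $A_i\in\mathbf R^{m\times n_i}$, $b_i\in\mathbf R^m$ and $\mathcal K$. In one synchronous round, every agent can send a message to each of its neighbors. We keep the assumptions of [1].

**Assumption 1.**

1. Each $f_i$ is convex, closed and proper.
2. $\mathcal K$ is a nonempty closed convex cone.
3. There is a primal-dual solution $(\hat x,\hat y)$ with zero duality gap.
4. $\mathcal G$ is undirected and connected.

Arithmetic and local minimizations are taken to be exact. We measure the quality of a decision by

$$
\operatorname{err}(x)=\Big|\sum_i f_i(x_i)-\sum_i f_i(\hat x_i)\Big|+\operatorname{dist}_{\mathcal K}\Big(\sum_i(A_ix_i-b_i)\Big).
$$

### Related work

Dual consensus ADMM applies the consensus method of [2] to the dual of $\mathcal P$. It was proposed for $\mathcal K=\{0\}$ in [3] and extended to general cones in [1], where convergence is proved without a rate.

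For general convex problems, the known rates of ADMM are sublinear [4, 5, 6]. Linear rates have been proved under strong convexity and smoothness [7, 8], and under error bounds or related regularity conditions [9, 10]. Their contraction factors depend on the constants in those conditions.

Variable penalty matrices go back at least to [11], and residual balancing to [12]. Recent adaptive splitting methods include [13, 14, 15]. The rule closest to ours is the primal weight update of PDLP [16], a heuristic that adjusts one scalar by comparing primal and dual displacements between restarts. To our knowledge, no earlier penalty rule has been shown to give a linear rate that depends only on dimensions for arbitrary convex functions.

Changing the metric by low-rank terms is the idea behind Shor's space dilation [17], rescaling methods for conic feasibility [18, 19] and covariance matrix adaptation [20]. One step of our proof follows Dunagan and Vempala [18]: a random vector has correlation of order $m^{-1/2}$ with the direction to a solution, and the subsequent iterations essentially preserve that correlation.

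Data-independent rates are classical for cutting-plane methods. Up to logarithmic factors in $m$, the ellipsoid method needs $m^2\log(1/\varepsilon)$ subgradients, and the best methods need $m\log(1/\varepsilon)$, which is optimal for that oracle [21, 22, 23]. We show that ADMM itself reaches the latter order, without storing cuts or a localization set. We do not improve on the number of rounds of a cutting-plane method run by a coordinator, which uses a weaker oracle and depends more mildly on $N$.

### Notation

Each edge is listed once, with an arbitrary orientation. For $e=(i,j)$ we set $B_{ie}=1$ and $B_{je}=-1$. We write $\mathcal E_i$ for the set of edges at node $i$, and $d_i=|\mathcal E_i|$.

A *flow* $u=(u_e)_{e\in\mathcal E}$ has divergence $(\operatorname{div}u)_i=\sum_{e\in\mathcal E_i}B_{ie}u_e$. It is a *potential flow* if $u_{(i,j)}=\pi_i-\pi_j$ for some $(\pi_i)_{i\in\mathcal N}$.

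A *state* $z=(t,u)$ assigns to each edge a pair $z_e=(t_e,u_e)$, consisting of a price and a resource flow in $\mathbf R^m$. The two parts of any other vector $h$ of this shape are denoted by $h^t$ and $h^u$. For $M\succ0$ we set

$$
\|z_e\|_M^2=t_e^TMt_e+u_e^TM^{-1}u_e,\qquad \|z\|_M^2=\sum_{e}\|z_e\|_M^2,
$$

with associated inner product $\langle\cdot,\cdot\rangle_M$. Unmarked vector norms and inner products are Euclidean.

## 2 Rescaled dual consensus ADMM

Give each agent a slack variable $w_i$, and write

$$
v_i=(x_i,w_i),\qquad g_i(v_i)=f_i(x_i)+\mathcal I_{\mathcal K}(w_i),\qquad C_iv_i=A_ix_i-w_i,
$$

where $\mathcal I_{\mathcal K}$ is the indicator function of $\mathcal K$. For $\tau\ge0$ define

$$
\psi_i(y)=\sup_{v}\Big\{\langle y,b_i-C_iv\rangle-g_i(v)-\tfrac\tau2\|v\|^2\Big\}+\tfrac\tau2\|y\|^2 .\tag{1}
$$

For $\tau=0$, the dual of $\mathcal P$ is to minimize $\sum_i\psi_i(y)$. A positive $\tau$ adds Tikhonov terms, which we use to recover primal decisions. The convergence rate will not depend on $\tau$.

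One ADMM step with penalty matrix $M$ maps $z=(t,u)$ to $T_M(z)=(t',u')$, where

$$
\begin{aligned}
y_i&=\operatorname*{argmin}_y\Big\{\psi_i(y)+\sum_{e\in\mathcal E_i}\Big(\tfrac12(y-t_e)^TM(y-t_e)-B_{ie}\langle u_e,y\rangle\Big)\Big\},\\
t_e'&=\tfrac12(y_i+y_j),\qquad u_e'=u_e-\tfrac12M(y_i-y_j)\qquad\text{for }e=(i,j).
\end{aligned}\tag{2}
$$

Both endpoints of an edge store its state, so a step takes one round. When $\tau=0$ and $M$ is a multiple of the identity, (2) is the aggregate method of [1] written in edge variables.

For $\tau>0$, put $r_i=\sum_{e\in\mathcal E_i}(B_{ie}u_e+Mt_e)-b_i$ and $Q_i=(\tau I+d_iM)^{-1}$. Comparing optimality conditions shows that

$$
v_i=\operatorname*{argmin}_v\Big\{g_i(v)+\tfrac\tau2\|v\|^2+\tfrac12(C_iv+r_i)^TQ_i(C_iv+r_i)\Big\},\qquad y_i=Q_i(C_iv_i+r_i).\tag{3}
$$

As in [1], the agent minimizes its own objective plus a convex quadratic, subject to a conic constraint.

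A *solution state* is a state $z^\star$ with $t_e^\star=y^\star$ on every edge, where $u^\star$ is a potential flow and

$$
p_i^\star:=(\operatorname{div}u^\star)_i\in\partial\psi_i(y^\star)\quad\text{for all }i .
$$

Under Assumption 1 a solution state exists for every $\tau\ge0$; see Appendix D.

### 2.1 Averaged variant

The method runs in epochs. After each epoch it lowers the penalty in a direction in which prices have moved, and raises it in a direction in which resources have moved.

---

**Algorithm 1.** Averaged rescaled dual consensus ADMM.

**Given** $\rho>0$ and an integer $L\ge2$, set $M\leftarrow\rho I$, $z\leftarrow T_M(0)$ and $s\leftarrow\max\{1,\max_e\|z_e\|_M\}$.

**Repeat** the following epoch.

1. *Trial step.* Set $\delta^0\leftarrow T_M(z)-z$ and $\sigma\leftarrow\max\{s/20,\ \max_e\|\delta^0_e\|_M\}$.
2. *Perturbation.* Draw independent uniform unit vectors $\alpha_e,\beta_i\in\mathbf R^m$. With $M=SS^T$, set $z^0\leftarrow z+\xi$, where
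$$\xi_e=\frac{\sigma}{7N}\big(S^{-T}\alpha_e,\ S(\beta_i-\beta_j)\big)\quad\text{for }e=(i,j).$$
3. *ADMM.* With $n=\lceil L\ln(Lm)\rceil$, set $z^k\leftarrow T_M(z^{k-1})$ for $k=1,\dots,n$.
4. *Averaging.* Set $z^+\leftarrow z^0+\sum_{k=1}^n(1-1/L)^{k-1}(z^k-z^{k-1})$ and $s\leftarrow\sigma$.
5. *Rescaling.* With $\Delta=z^+-z$ and a uniformly random edge $e$, set $z\leftarrow z^+$ and
$$M\leftarrow M+\frac{\Delta^u_e(\Delta_e^u)^T-(M\Delta_e^t)(M\Delta_e^t)^T}{L^5s^2}.$$

---

All agents hold the same $M$, but no matrix is transmitted. The maximum in step 1 takes $N-1$ rounds of max-consensus. Step 5 takes another $N-1$ rounds, in which the edge with the largest of independent uniform tags spreads its two vectors. Every message contains $O(m)$ numbers. Since the update has rank at most two, $M$, $S$ and $S^{-1}$ can be maintained with $O(m^2)$ operations per epoch.

Let $z_j$ and $M_j$ be the state and penalty after $j$ epochs. The following theorem is proved in Appendix C.

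**Theorem 1.** *There is an absolute constant $c\in\mathbf N$ with the following property. Let $\mathcal G$ be connected, let the $\psi_i$ be any closed proper convex functions on $\mathbf R^m$ that admit a solution state $z^\star$, and let $L\ge N^c$. Then, for every $\rho>0$, the matrices generated by Algorithm 1 are positive definite and*

$$
\mathbb E\,\|z_j-z^\star\|^2_{M_j}\le\Big(1-\frac1{L^6m}\Big)^{j}\big(1+3\|z^\star\|_{\rho I}^2\big).\tag{4}
$$

The idea is as follows. Long ADMM steps reduce the distance to a solution directly. When the steps are short, they cannot undo the part of the perturbation that points towards the solution. The displacement $\Delta$ is then correlated with $z^\star-z$, and step 5 shortens that vector.

The difficulty is that prices are measured by $M$ and resources by $M^{-1}$, so shortening one may lengthen the other. Convexity limits this loss. Price displacements are almost orthogonal to the remaining resource error, and resource displacements are almost orthogonal to the remaining price error.

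The norm in (4) changes with $j$, so (4) alone does not bound the Euclidean residuals. The next result gives a guarantee in terms of the original problem. It and its corollary are proved in Appendix D.

**Theorem 2.** *Let Assumption 1 hold, and let $\Lambda\ge2$ bound $\rho$, $1/\rho$, $\|\hat x\|$, $\|\hat y\|$ and all $\|A_i\|$ and $\|b_i\|$. Run Algorithm 1 on the functions (1), with $\tau\in(0,1]$ and $L\ge N^c$, for $j\ge3L^6m\ln(1/\tau)$ epochs. Let $x$ be the decision computed by (3) in the next trial step. Then*

$$
\mathbb E\operatorname{err}(x)\le(N\Lambda)^{c'}\tau\tag{5}
$$

*for an absolute constant $c'$. In particular, for $\varepsilon\in(0,1]$, the choices $L=N^c$ and $\tau=\varepsilon(N\Lambda)^{-c'}$ give $\mathbb E\operatorname{err}(x)\le\varepsilon$ within*

$$
\mathrm{poly}(N)\; m\log(2m)\,\log(\Lambda/\varepsilon)
$$

*rounds, with at most one local subproblem per agent in each round.*

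The methods of [1] need no prior information about the network. Restarts restore this property, and also remove the need to know $\Lambda$ or $\varepsilon$.

**Corollary 1.** *Under Assumption 1, Algorithm 1 can be restarted on a schedule that uses no prior knowledge of $N$, $\Lambda$ or a target accuracy, so that the decision $x(T)$ available after $T$ rounds satisfies*

$$
\mathbb E\operatorname{err}(x(T))\le(N\Lambda)^{c'}\exp\Big(-\frac{T}{N^{c''}m\log(2m)}\Big)\qquad\text{for all }T\ge N^{c''}\log(2m).
$$

*Here $c''$ is an absolute constant, and the agents learn $N$ by flooding one random tag each.*

### 2.2 Last-iterate variant

The case $N=2$ already contains the minimization of a sum of two closed convex functions. It also contains the standard ADMM problem of minimizing $f_1(x_1)+f_2(x_2)$ subject to $A_1x_1+A_2x_2=b$. In this case a random epoch length removes both the averaging and the factor $\log(2m)$.

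---

**Algorithm 2.** Last-iterate rescaled ADMM for two agents.

Run Algorithm 1 with steps 3 and 4 replaced by the following.

3. Draw $n\in\{1,2,\dots\}$ independently from the geometric distribution with mean $L$. Set $z^k\leftarrow T_M(z^{k-1})$ for $k=1,\dots,n$.
4. Set $z^+\leftarrow z^n$ and $s\leftarrow(1+n/L)^2\sigma$.

---

**Theorem 3.** *For $N=2$, the bounds (4) and (5) hold for Algorithm 2 under the hypotheses of Theorems 1 and 2, respectively. With $L=2^c$ and $\tau$ as in Theorem 2, it reaches $\mathbb E\operatorname{err}(x)\le\varepsilon$ after $O(m\log(\Lambda/\varepsilon))$ ADMM steps in expectation. The implied constant is absolute.*

The proofs in Appendices B–D treat both algorithms together.

## 3 Examples

**Basis pursuit denoising.** In [1], the problem of minimizing $\|x\|_1$ subject to $\|Rx-r\|\le\epsilon_0$, with $R\in\mathbf R^{p\times q}$ split by columns, is put in the form $\mathcal P$. The cone is a second-order cone and $m=p+1$. Assumption 1 holds if the constraint is strictly feasible. By Theorem 2, each additional digit of accuracy then costs $\mathrm{poly}(N)\,p\log(2p)$ rounds. This cost does not depend on $q$, on the coherence of $R$, or on uniqueness of the solution.

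**Sharpness in $m$.** Take $f_i=\|\cdot\|$, $A_i=I$, $b_i=0$, $\mathcal K=\{0\}$ and $\tau=0$. Each of the $2m$ signed coordinate vectors $y^\star$ gives a solution state with $u^\star=0$. The average of $\|z_j-z^\star\|_{M_j}^2$ over these states is at least

$$
\operatorname{tr}(M_j)/m\ \ge\ \det(M_j)^{1/m}\ \ge\ \rho\,(3/4)^{j/m}.
$$

The last inequality holds by Lemma B.1, since each update has at most one negative eigenvalue. Hence, for either algorithm, the factor in (4) cannot be better than $1-O(1/m)$.

## 4 Conclusion

Random restarts and rank-two penalty updates give dual consensus ADMM a linear rate that depends only on the numbers of agents and coupling constraints. With Tikhonov regularization, the problem data enter the number of rounds only through a logarithm.

The result is theoretical. Our parameter choices are very conservative, we have not optimized the polynomial in $N$, and we report no numerical experiments. A dense penalty matrix can also make the local subproblems more expensive. Inexact local solutions and sharp dependence on the graph remain to be studied.

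## A Consensus ADMM with a matrix penalty

The facts in this appendix are standard; see [24] for the connection between ADMM and firmly nonexpansive maps.

**Lemma A.1.** *Let $z'=(t',u')=T_M(z)$ and $\delta=z'-z$. Then*

$$
y_i=t'_e-B_{ie}M^{-1}\delta^u_e\quad(e\in\mathcal E_i),\qquad p_i:=(\operatorname{div}u')_i-\sum_{e\in\mathcal E_i}M\delta_e^t\in\partial\psi_i(y_i).\tag{6}
$$

*Both $T_M$ and $I-T_M$ are nonexpansive in $\|\cdot\|_M$. For every solution state,*

$$
\Gamma:=\langle\delta,z^\star-z'\rangle_M=\tfrac12\sum_i\langle y_i-y^\star,p_i-p_i^\star\rangle\ge0,\tag{7}
$$

$$
\|z'-z^\star\|_M^2\le\|z-z^\star\|_M^2-\|\delta\|_M^2,\qquad \Gamma\le\tfrac14\|z-z^\star\|_M^2 .\tag{8}
$$

*Proof.* The first identity in (6) restates the edge update. Substituting it into the optimality condition of (2) gives the second.

Take two inputs, and mark differences of the corresponding quantities by a tilde. When the contributions of the two endpoints of an edge are added, the terms odd in $B_{ie}$ cancel. Hence

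$$
0\le\sum_i\langle\tilde y_i,\tilde p_i\rangle=\sum_i\sum_{e\in\mathcal E_i}\big\langle\tilde t'_e-B_{ie}M^{-1}\tilde\delta^u_e,\ B_{ie}\tilde u'_e-M\tilde\delta^t_e\big\rangle=-2\langle\tilde z',\tilde\delta\rangle_M .
$$

It follows that $\|\tilde z'\|_M^2+\|\tilde\delta\|_M^2\le\|\tilde z\|_M^2$. A solution state is a fixed point of $T_M$ for every $M$, and taking it as the second input gives (7) and the first part of (8). Finally, $\Gamma=\langle\delta,z^\star-z\rangle_M-\|\delta\|_M^2$, which gives the second part. ∎

**Lemma A.2.** *Every scalar- or vector-valued potential flow satisfies $\|u\|\le N\|\operatorname{div}u\|$. Every family $(p_i)$ with zero sum is the divergence of a potential flow.*

*Proof.* Choose the potential with $\pi_1=0$. Summing along paths gives $\|\pi\|\le N\|u\|$, and $\|u\|^2=\langle\pi,\operatorname{div}u\rangle$. The second claim describes the range of the Laplacian of a connected graph. ∎

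All flows generated by the algorithms are potential flows, because the initial flow is zero and both (2) and the perturbation add potential flows.

## B Supporting results

We write $a\lesssim b$ if $a\le N^{O(1)}b$. The implied factor never depends on $L$, $m$, the epoch or the data. We assume $L\ge N^c$, with $c$ large enough for the finitely many requirements below.

Fix a solution state $z^\star$ and one epoch, and condition on everything before that epoch. Let $(z,M,s)$ and $(z^+,M^+,s^+)$ be the values at its start and end. Then $\sigma$ is deterministic, and $s\le20\sigma$.

Multiply all price vectors by $S^T$ and all resource vectors by $S^{-1}$. This preserves pairings between prices and resources, and it transforms (2) and step 5 into the same formulas with $M=I$. We therefore take $M=I$ during the epoch.

To treat both algorithms together, define

| | $\ell$ | $\nu_k$ |
|---|---|---|
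| Algorithm 1 | $L$ | $(1-1/L)^{k-1}$ |
| Algorithm 2 | $L+n$ | $1$ |

and set $\omega=(L/\ell)^4\le1$. Then $(s^+)^2=\sigma^2/\omega$, and the coefficient in step 5 is $\eta=L^{-5}\omega/\sigma^2$. With $\delta^k=z^k-z^{k-1}$, we have

$$
\Delta=\xi+\sum_{k=1}^n\nu_k\delta^k,\qquad\sum_{k=1}^n\nu_k\le\ell,\qquad\sum_{k=1}^nk\nu_k\le\ell^2 .
$$

The new state is the convex combination $z^+=\sum_{k=1}^n\mu_kz^k$, where $\mu_k=\nu_k-\nu_{k+1}$ for $k<n$ and $\mu_n=\nu_n$. Let $\Gamma_k\ge0$ be the quantity (7) for the $k$th step, and put

$$
h=z^\star-z,\qquad h^+=h-\Delta,\qquad V=\|h\|^2 .
$$

**Lemma B.1.** *We have $\|\delta^k\|\lesssim\sigma$, $\|z^k-z\|\lesssim k\sigma$ for $k\ge1$, and $\|\Delta\|\lesssim\ell\sigma$. Moreover, $\eta\|\Delta\|^2\le\frac14$, so that $\frac34I\preceq M^+\preceq\frac54I$. Finally,*

$$
\mathbb E\Big[\|h^+\|^2+\frac{(s^+)^2}{400}\Big]\le V+\frac{s^2}{800}-\frac{\sigma^2}5 .\tag{9}
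$$

*Proof.* Since $|\mathcal E|\le N^2/2$, we have $\|\xi\|^2\le5|\mathcal E|\sigma^2/(49N^2)\le\sigma^2/16$. Lemma A.1 gives $\|\delta^k\|\le\|\delta^1\|$ for $k\ge1$, and $\|\delta^1-\delta^0\|\le\|\xi\|$. Together with $\|\delta^0\|\le|\mathcal E|^{1/2}\sigma$, this proves the first three bounds. It follows that $\eta\|\Delta\|^2\lesssim L^{-3}$, so $\eta\|\Delta\|^2\le1/4$ for large $c$.

The definition of $\sigma$ gives $\|\delta^0\|^2\ge\sigma^2-s^2/400$. Also $\|\delta^1\|^2\ge\frac12\|\delta^0\|^2-\|\xi\|^2$. By (8) and convexity, $\|h^+\|^2\le\|h-\xi\|^2-\|\delta^1\|^2$. Since $\mathbb E\xi=0$, we obtain

$$
\mathbb E\|h^+\|^2\le V+\frac{s^2}{800}-\frac38\sigma^2 .
$$

A geometric variable with mean $L$ has $a$th moment at most $a!\,L^a$. Hence $\mathbb E(s^+)^2\le65\sigma^2$ in both algorithms, and (9) follows. ∎

For vectors $\zeta$ and $h$ of the shape of a state, define

$$
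G(\zeta,h)^2=\sum_{e,f\in\mathcal E}\big(\langle\zeta^t_e,h^t_f\rangle^2+\langle\zeta^u_e,h^u_f\rangle^2\big),\qquad
H(\zeta,h)^2=\sum_{e,f\in\mathcal E}\big(\langle\zeta^u_e,h^t_f\rangle^2+\langle\zeta^t_e,h^u_f\rangle^2\big).
$$

These will measure the gain and the loss from rescaling. Each is a seminorm in either argument and is at most $\|\zeta\|\|h\|$. Also $|\langle\zeta,h\rangle|\lesssim G(\zeta,h)$. Set

$$
\bar G=\mathbb E\big[\omega\,G(\Delta,h)^2\big].
$$

The next lemma shows that the perturbation guarantees a gain.

**Lemma B.2.** *We have*

$$
\mathbb E\,G(\xi,h)^2\ \lesssim\ \frac{\sigma^2V}{m}\ \lesssim\ \bar G+L^4\sigma^4 .
$$

*Proof.* A uniform unit vector has mean zero and covariance $I/m$. This gives the first inequality. With Lemma A.2, it also gives

$$
\mathbb E\langle\xi,h\rangle^2=\frac{\sigma^2}{49N^2m}\big(\|h^t\|^2+\|\operatorname{div}h^u\|^2\big)\gtrsim\frac{\sigma^2V}m .
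$$

Since $\langle\delta^k,h\rangle=\Gamma_k+\langle\delta^k,z^k-z\rangle$, Lemma B.1 yields

$$
\Big|\langle\Delta-\xi,h\rangle-\sum_{k=1}^n\nu_k\Gamma_k\Big|\lesssim\ell^2\sigma^2 .\tag{10}
$$

All $\Gamma_k$ are nonnegative, so

$$
\max\{\langle\xi,h\rangle,0\}\lesssim G(\Delta,h)+\ell^2\sigma^2 .
$$

Square this inequality, multiply by $\omega$ and take expectations. The distribution of $\xi$ is symmetric, $\omega$ is independent of $\xi$, and $\mathbb E\omega\ge1/16$ by Jensen's inequality. Since $\omega\ell^4=L^4$, the second inequality follows. ∎

To bound the loss, we record how each state was produced. The state $z$ is a convex combination of outputs of ADMM steps. These are the steps of the preceding epoch, or the single initialization step. Averaging (6) with the same weights gives

$$
\bar y_i=t_e-B_{ie}c_e\quad(e\in\mathcal E_i),\qquad\bar p_i=(\operatorname{div}u)_i-\sum_{e\in\mathcal E_i}a_e .\tag{11}
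$$

Here $a_e$ and $c_e$ are the averages of $M'\delta^t_e$ and $(M')^{-1}\delta^u_e$, and $M'$ is the penalty used in those steps.

Let $F_i(y,p)=\psi_i(y)+\psi_i^*(p)-\langle y,p\rangle\ge0$ be the Fenchel–Young gap, and set

$$
\gamma=\sum_i\big(F_i(\bar y_i,p_i^\star)+F_i(y^\star,\bar p_i)\big).
$$

Define the *defect* of $z$ by

$$
X=\begin{cases}\gamma+\sum_{e,f}\big(|\langle a_e,h^t_f\rangle|+|\langle c_e,h^u_f\rangle|\big)&\text{in Algorithm 1},\\[2pt] \gamma&\text{in Algorithm 2}.\end{cases}
$$

It involves only function values and pairings between prices and resources, so it does not depend on the coordinates. A superscript $+$ marks the same quantities for $z^+$, with $h^+$ in place of $h$.

**Lemma B.3.** *We have*

$$
H(\Delta,h)\lesssim X+X^++\ell^2\sigma^2 .
$$

*Proof.* We first show that, for all $e$ and $i$,

$$
\|a_e\|,\ \|c_e\|,\ \|a_e^+\|,\ \|c_e^+\|\lesssim\sigma,\qquad F_i(\bar y_i,\bar p_i),\ F_i(\bar y_i^+,\bar p_i^+)\lesssim L^2\sigma^2 .\tag{12}
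$$

The bounds on $a_e^+$ and $c_e^+$ follow from Lemma B.1. In Algorithm 2 we have $F_i(\bar y_i^+,\bar p_i^+)=0$. In Algorithm 1, Jensen's inequality gives the usual estimate for averaged subgradients (compare [5]):

$$
F_i(\bar y_i^+,\bar p_i^+)\le\sum_k\mu_k\langle y_i^k-\bar y_i^+,\ p_i^k-\bar p_i^+\rangle\lesssim\sigma^2\sum_k\mu_kk^2\le2L^2\sigma^2 .
$$

The middle step uses the Cauchy–Schwarz inequality and the bound $\|y_i^k-y_i^1\|+\|p_i^k-p_i^1\|\lesssim k\sigma$, which follows from (6).

The same argument for the preceding epoch gives the bounds without the superscript. Indeed, the scale of that epoch is at most $s\le20\sigma$, and its metric is within a factor $4/3$ of the current one. For the initial state, these bounds follow from the initial choice of $s$. This proves (12).

Put $\Delta y_i=\bar y_i^+-\bar y_i$ and $\Delta p_i=\bar p_i^+-\bar p_i$. By (11) and (12), both have norm $\lesssim\ell\sigma$. Expanding the definition of $F_i$ gives three identities:

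$$
\begin{aligned}
\langle\Delta p_i,\,y^\star-\bar y_i\rangle&=F_i(y^\star,\bar p_i)-F_i(y^\star,\bar p_i^+)+F_i(\bar y_i,\bar p_i^+)-F_i(\bar y_i,\bar p_i),\\
\langle\Delta y_i,\,p_i^\star-\bar p_i\rangle&=F_i(\bar y_i,p_i^\star)-F_i(\bar y_i^+,p_i^\star)+F_i(\bar y_i^+,\bar p_i)-F_i(\bar y_i,\bar p_i),\\
F_i(\bar y_i,\bar p_i^+)+F_i(\bar y_i^+,\bar p_i)&=F_i(\bar y_i,\bar p_i)+F_i(\bar y_i^+,\bar p_i^+)+\langle\Delta y_i,\Delta p_i\rangle .
\end{aligned}
$$

Both terms on the left of the third identity are nonnegative, so each is $\lesssim\ell^2\sigma^2$. Writing $Z=X+X^++\ell^2\sigma^2$, we conclude that

$$
|\langle\Delta p_i,\,y^\star-\bar y_i\rangle|+|\langle\Delta y_i,\,p_i^\star-\bar p_i\rangle|\lesssim Z.\tag{13}
$$

It remains to pass from nodes to edges.

*Algorithm 2.* There is one edge, say $(1,2)$, and (11) gives

$$
\Delta^u=\tfrac12(\Delta p_1-\Delta p_2),\qquad\Delta^t=\tfrac12(\Delta y_1+\Delta y_2).
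$$

By (11) and (12), $h^t$ is within $\lesssim\sigma$ of $y^\star-\bar y_i$, and $B_{ie}h^u$ is within $\lesssim\sigma$ of $p_i^\star-\bar p_i$. The claim follows from (13).

*Algorithm 1.* Since $h=h^++\Delta$, the definition of the defect and (12) give

$$
|\langle a_e^+-a_e,h_f^t\rangle|+|\langle c_e^+-c_e,h_f^u\rangle|\lesssim Z\qquad\text{for all }e,f.\tag{14}
$$

Following a fixed path from node $i$ to edge $f$ and using (11) expresses $\bar y_i-t_f$ as a signed sum of at most $2N$ vectors $c_e$. In particular, $\|\bar y_i-t_f\|\lesssim\sigma$. Moreover, $\Delta y_i-\Delta_f^t$ is the same signed sum of the vectors $c_e^+-c_e$.

Fix $f$. The scalar potential flow $e\mapsto\langle\Delta_e^u,h_f^t\rangle$ has divergence at node $i$ equal to

$$
\langle\Delta p_i,y^\star-\bar y_i\rangle+\langle\Delta p_i,\bar y_i-t_f\rangle+\sum_{e\in\mathcal E_i}\langle a_e^+-a_e,h_f^t\rangle .
$$

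Now fix $e$. The scalar potential flow $f\mapsto\langle\Delta_e^t,h_f^u\rangle$ has divergence at node $i$ equal to

$$
\langle\Delta y_i,p_i^\star-\bar p_i\rangle-\sum_{f\in\mathcal E_i}\langle\Delta y_i,a_f\rangle+\langle\Delta_e^t-\Delta y_i,(\operatorname{div}h^u)_i\rangle .
$$

In both expressions, the three terms are $\lesssim Z$ in absolute value by (13), (12) and (14), respectively. Lemma A.2 then bounds every inner product in $H(\Delta,h)$ in the same way. ∎

The last lemma shows that the new defect is small compared with the gain of the epoch that creates it.

**Lemma B.4.** *We have*

$$
\mathbb E\big[\omega(X^+)^2\big]\lesssim\bar G/L+L^4\sigma^4 .
$$

*Proof.* If $p\in\partial\psi_i(y)$, then $F_i(y,p_i^\star)+F_i(y^\star,p)=\langle y-y^\star,p-p_i^\star\rangle$. Since $F_i$ is convex in each argument separately, (7) gives $\gamma^+\le2\sum_k\mu_k\Gamma_k$.

*Algorithm 1.* Let $\bar\delta=\sum_k\mu_k\delta^k$, so that $(a^+,c^+)=\bar\delta$. The choice of weights gives

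$$
\bar\delta=\frac{\Delta-\xi}L+\Big(1-\frac1L\Big)^n\delta^n,\qquad\Big(1-\frac1L\Big)^n\le\frac1{Lm}.
$$

We also have

$$
\sum_k\mu_k\Gamma_k=\langle\bar\delta,h\rangle-\sum_k\mu_k\langle\delta^k,z^k-z\rangle,\qquad\sum_k\mu_kk\le L .
$$

Together with Lemma B.1, these relations imply

$$
X^+\lesssim G(\bar\delta,h)+L\sigma^2\lesssim\frac{G(\Delta,h)+G(\xi,h)}{L}+\frac{\sigma\sqrt V}{Lm}+L\sigma^2 .
$$

Square, take expectations and apply Lemma B.2.

*Algorithm 2.* Here $X^+\le2\Gamma_n$. Condition on $\xi$, which determines the entire sequence $(\Gamma_k)_{k\ge1}$, and put

$$
P_k=\mathbb P(n=k)\,(1+k/L)^{-4}.
$$

For $k\le l<k+L$ we have $P_l\ge P_k/64$, because $(1-1/L)^L\ge1/4$ and $L+l\le2(L+k)$. Hence $P_k\le(64/L)\sum_{l\ge k}P_l$. Nonnegativity of the $\Gamma_k$ now gives

$$
\sum_kP_k\Gamma_k^2\le\frac{64}L\sum_lP_l\sum_{k\le l}\Gamma_k^2\le\frac{64}L\sum_lP_l\Big(\sum_{k\le l}\Gamma_k\Big)^2 .
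$$

Averaging over $\xi$ and using (10), we obtain

$$
\mathbb E[\omega\Gamma_n^2]\lesssim\frac1L\big(\bar G+\mathbb E\,G(\xi,h)^2+L^4\sigma^4\big).
$$

Lemma B.2 completes the proof. ∎

## C Proof of Theorem 1 and of (4) in Theorem 3

Positive definiteness follows by induction from Lemma B.1. We keep the conventions of Appendix B, and write $\theta=L^{-5}$ and $V^+=\|h^+\|_{M^+}^2$.

**Effect of rescaling.** For the sampled edge $e$, put

$$
W_t=\eta\,\Delta_e^t(\Delta_e^t)^T,\qquad W_u=\eta\,\Delta_e^u(\Delta_e^u)^T,\qquad W=W_u-W_t,
$$

so that $M^+=I+W$. By Lemma B.1, $\|W\|\le1/4$ and

$$
W^2\preceq2W_u^2+2W_t^2\preceq\tfrac12(W_u+W_t).
$$

Consequently,

$$
(M^+)^{-1}\preceq I-W+\tfrac43W^2\preceq I-\tfrac13W_u+\tfrac53W_t .
$$

Averaging over the choice of $e$ gives

$$
\mathbb E_e\,V^+\le\|h^+\|^2+\frac\eta{|\mathcal E|}\Big(-\tfrac13G(\Delta,h^+)^2+2H(\Delta,h^+)^2\Big).
$$

Since $h^+=h-\Delta$, we have

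$$
G(\Delta,h^+)^2\ge\tfrac12G(\Delta,h)^2-\|\Delta\|^4,\qquad H(\Delta,h^+)^2\le2H(\Delta,h)^2+2\|\Delta\|^4 .
$$

Now apply Lemmas B.1 and B.3, using $\eta\le400\theta/s^2$ and $\eta\ell^4\sigma^4=\theta L^4\sigma^2$. For some $\kappa_1=N^{O(1)}$,

$$
\mathbb EV^+\le\mathbb E\|h^+\|^2-\frac{\theta\bar G}{6|\mathcal E|\sigma^2}+\kappa_1\theta\Big(\frac{X^2}{s^2}+\frac{\mathbb E[\omega(X^+)^2]}{\sigma^2}+L^4\sigma^2\Big).\tag{15}
$$

**A Lyapunov function.** Define

$$
\Phi=V+\frac{s^2}{400}+2\kappa_1\theta\,\frac{X^2}{s^2},
$$

and let $\Phi^+$ be its value after the epoch. Recall that $(X^+/s^+)^2=\omega(X^+)^2/\sigma^2$. Combining (9) and (15) gives

$$
\mathbb E\Phi^+\le V+\frac{\Phi-V}2-\frac{\sigma^2}5-\frac{\theta\bar G}{6|\mathcal E|\sigma^2}+3\kappa_1\theta\,\frac{\mathbb E[\omega(X^+)^2]}{\sigma^2}+\frac{\kappa_1\sigma^2}L .\tag{16}
$$

By Lemmas B.4 and B.2, there are $\kappa_2,\kappa_3=N^{O(1)}$ such that

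$$
\mathbb E[\omega(X^+)^2]\le\kappa_2\Big(\frac{\bar G}L+L^4\sigma^4\Big),\qquad\bar G\ge\frac{\sigma^2V}{\kappa_3m}-L^4\sigma^4 .\tag{17}
$$

None of $\kappa_1,\kappa_2,\kappa_3$ depends on $L$. We may therefore choose the absolute constant $c$ so that

$$
L\ge\max\big\{36|\mathcal E|\kappa_1\kappa_2,\ \ 12|\mathcal E|\kappa_3,\ \ 5(1+\kappa_1+3\kappa_1\kappa_2)\big\}.
$$

Insert the first inequality of (17) into (16). The terms containing $\bar G$ then sum to at most $-\theta\bar G/(12|\mathcal E|\sigma^2)$. By the second inequality of (17), this is at most $-V/(L^6m)+\sigma^2/L$. Hence

$$
\mathbb E\Phi^+\le\Big(1-\frac1{L^6m}\Big)V+\frac{\Phi-V}2-\frac{\sigma^2}5+\frac{1+\kappa_1+3\kappa_1\kappa_2}{L}\,\sigma^2\le\Big(1-\frac1{L^6m}\Big)\Phi .\tag{18}
$$

**Initial value.** For the initial state, (8) gives $V\le\|z^\star\|_{\rho I}^2$ and $s^2\le1+\|z^\star\|_{\rho I}^2$. By (7) and the initial choice of $s$, its defect satisfies $X\lesssim s\sqrt V$. For large $c$, the last term of $\Phi$ is therefore at most $V$, so initially

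$$
\Phi\le1+3\|z^\star\|_{\rho I}^2 .
$$

Iterating (18) and using $V\le\Phi$ proves (4) for both algorithms. ∎

## D Proof of Theorem 2, the rest of Theorem 3, and Corollary 1

**Solution states.** Put $\hat w=\sum_i(A_i\hat x_i-b_i)$ and $\hat v_i=(\hat x_i,\hat w/N)$. Since $\mathcal K$ is a cone, Assumption 1 gives

$$
-C_i^T\hat y\in\partial g_i(\hat v_i),\qquad\sum_i(C_i\hat v_i-b_i)=0 .\tag{19}
$$

For $\tau=0$, the vectors $y^\star=\hat y$ and $p_i^\star=b_i-C_i\hat v_i$ therefore define a solution state, by Lemma A.2.

Now let $\tau>0$. The supremum in (1) has a unique maximizer $v_i(y)$, and

$$
-C_i^Ty-\tau v_i(y)\in\partial g_i(v_i(y)),\qquad\nabla\psi_i(y)=b_i-C_iv_i(y)+\tau y .\tag{20}
$$

The vector computed in (3) is $v_i(y_i)$. Monotonicity of $\partial g_i$ implies

$$
\langle y-y',\nabla\psi_i(y)-\nabla\psi_i(y')\rangle\ge\tau\|y-y'\|^2+\tau\|v_i(y)-v_i(y')\|^2 .\tag{21}
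$$

Let $y^\star$ minimize the strongly convex function $\sum_i\psi_i$, and put $v_i^\star=v_i(y^\star)$. The gradients $p_i^\star=\nabla\psi_i(y^\star)$ sum to zero. They therefore define a solution state $z^\star$, and

$$
\sum_i(C_iv_i^\star-b_i)=N\tau y^\star .\tag{22}
$$

Comparing (19) with (20) and (22), again by monotonicity, gives

$$
\sum_i\langle v_i^\star,v_i^\star-\hat v_i\rangle+N\langle y^\star,y^\star-\hat y\rangle\le0 .
$$

Hence $\|v^\star\|^2+N\|y^\star\|^2\le\|\hat v\|^2+N\|\hat y\|^2$.

**Accuracy.** From here on $\tau\le1$, and $\lesssim$ hides factors $(N\Lambda)^{O(1)}$. The last bound, (20) and Lemma A.2 show that $\|z^\star\|_{\rho I}\lesssim1$. For $j\ge3L^6m\ln(1/\tau)$, inequality (4) thus gives

$$
\mathbb E\|z_j-z^\star\|_{M_j}^2\lesssim\tau^3 .
$$

Apply (7), (8) and (21) to the next trial step. Its local solutions satisfy

$$
\mathbb E\sum_i\big(\|y_i-y^\star\|^2+\|v_i-v_i^\star\|^2\big)\lesssim\tau^2 .\tag{23}
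$$

Let $R=\sum_i(C_iv_i-b_i)$. By (22) and (23), $\mathbb E\|R\|\lesssim\tau$. Since $\sum_iw_i\in\mathcal K$, the infeasibility of $x$ is at most $\|R\|$.

The subgradient inequalities from (19) and (20) give

$$
-\langle\hat y,R\rangle\ \le\ \sum_i\big(f_i(x_i)-f_i(\hat x_i)\big)\ \le\ -\langle y^\star,R\rangle+\sum_i\langle y_i-y^\star,C_i(\hat v_i-v_i)\rangle+\frac\tau4\|\hat v\|^2 .
$$

By (23) and the Cauchy–Schwarz inequality, each term in the lower and upper bounds has expected absolute value $\lesssim\tau$. This proves (5) for both algorithms.

An epoch of Algorithm 1 takes $O(N+L\ln(Lm))$ rounds. An epoch of Algorithm 2 takes $L+1$ ADMM steps in expectation. The complexity statements in Theorems 2 and 3 follow. ∎

**Proof of Corollary 1.** Each agent draws a uniform random tag. In addition to its other messages, it forwards every tag once, on first hearing it. The tags can also be used to orient the edges. Almost surely, every agent has counted exactly $N$ tags after $N-1$ rounds.

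Divide time into stages, with stage $a$ occupying rounds $2^a$ to $2^{a+1}-1$. At the start of a stage, each agent restarts Algorithm 1, using its current count in place of $N$ and taking $L=N^c$. It lets $J$ be the largest number of epochs that fit in the stage together with initialization and a final trial step, and sets

$$
\tau=\exp\big(-J/(3L^6m)\big).
$$

The reported decision is the one from the last completed stage. An agent skips a stage that is too short, and abandons one in which its neighbors' messages are inconsistent with its own count. Neither affects later stages.

Every stage that starts after round $N-1$ uses the correct count at all agents. At time $T$, the last completed stage has length and starting time at least $T/4$. For $T\ge N^{c''}\log(2m)$ with $c''$ large, this stage therefore uses the correct count and has

$$
J\ge\frac{T}{N^{O(1)}\log(2m)} .
$$

Substituting the corresponding $\tau$ into (5) proves the claim. ∎

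## References

[1] G. Banjac, F. Rey, P. Goulart, and J. Lygeros. Decentralized resource allocation via dual consensus ADMM. arXiv preprint, 2018.

[2] G. Mateos, J. A. Bazerque, and G. B. Giannakis. Distributed sparse linear regression. *IEEE Trans. Signal Process.*, 2010.

[3] T.-H. Chang, M. Hong, and X. Wang. Multi-agent distributed optimization via inexact consensus ADMM. *IEEE Trans. Signal Process.*, 2015.

[4] B. He and X. Yuan. On the $O(1/n)$ convergence rate of the Douglas–Rachford alternating direction method. *SIAM J. Numer. Anal.*, 2012.

[5] R. D. C. Monteiro and B. F. Svaiter. Iteration-complexity of block-decomposition algorithms and the alternating direction method of multipliers. *SIAM J. Optim.*, 2013.

[6] D. Davis and W. Yin. Convergence rate analysis of several splitting schemes. In *Splitting Methods in Communication, Imaging, Science, and Engineering*. Springer, 2016.

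[7] W. Shi, Q. Ling, K. Yuan, G. Wu, and W. Yin. On the linear convergence of the ADMM in decentralized consensus optimization. *IEEE Trans. Signal Process.*, 2014.

[8] P. Giselsson and S. Boyd. Linear convergence and metric selection for Douglas–Rachford splitting and ADMM. *IEEE Trans. Automat. Control*, 2017.

[9] M. Hong and Z.-Q. Luo. On the linear convergence of the alternating direction method of multipliers. *Math. Program.*, 2017.

[10] L. Ding, H. Lu, and J. Yang. On the local linear convergence of operator splitting methods for conic programming. arXiv:2608.16054, 2026.

[11] S. Kontogiorgis and R. R. Meyer. A variable-penalty alternating directions method for convex optimization. *Math. Program.*, 1998.

[12] B. He, H. Yang, and S. Wang. Alternating direction method with self-adaptive penalty parameters for monotone variational inequalities. *J. Optim. Theory Appl.*, 2000.

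[13] U. Jang, K. Sun, W. Yin, and E. K. Ryu. ALiA: Adaptive linearized ADMM. arXiv:2602.15000, 2026.

[14] W. Zhang, W. Gao, and M. Udell. Operator splitting methods with online scaling. arXiv:2609.10732, 2026.

[15] A. Zaupa and M. Johansson. An adaptive multi-parameter ADMM algorithm for embedded MPC. arXiv:2609.12992, 2026.

[16] D. Applegate, M. Díaz, O. Hinder, H. Lu, M. Lubin, B. O'Donoghue, and W. Schudy. Practical large-scale linear programming using primal-dual hybrid gradient. *NeurIPS*, 2021.

[17] N. Z. Shor. *Minimization Methods for Non-Differentiable Functions*. Springer, 1985.

[18] J. Dunagan and S. Vempala. A simple polynomial-time rescaling algorithm for solving linear programs. *Math. Program.*, 2008.

[19] S. Chubanov. A polynomial projection algorithm for linear feasibility problems. *Math. Program.*, 2015.

[20] N. Hansen and A. Ostermeier. Completely derandomized self-adaptation in evolution strategies. *Evol. Comput.*, 2001.

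[21] A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[22] P. M. Vaidya. A new algorithm for minimizing convex functions over convex sets. *Math. Program.*, 1996.

[23] H. Jiang, Y. T. Lee, Z. Song, and S. C.-W. Wong. An improved cutting plane method for convex optimization, convex-concave games, and its applications. *STOC*, 2020.

[24] J. Eckstein and D. P. Bertsekas. On the Douglas–Rachford splitting method and the proximal point algorithm for maximal monotone operators. *Math. Program.*, 1992.
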